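# Anchor Threshold and Dynamic Regret Lower Bounds for Deterministic Gradient-Based Time-of-Arrival Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*— The known guarantees for online gradient descent (OGD) in time-of-arrival (TOA) tracking require the target to move slowly and to keep clear of the anchors. We study how far these requirements can be relaxed for deterministic trackers in $\mathbb R^n$, $n\ge2$, that observe one gradient of the least-squares loss per time step. First, consider a compact region with the anchors in its interior. Although $n+1$ anchors determine the target, we show that with at most $2n$ anchors, however placed, no fixed tracker of this kind has a worst-case error that vanishes with the target's speed, even without noise. With $2n+1$ suitably placed anchors, OGD has this property. Second, we keep the clearance and drop the speed limit. For every anchor layout and every sufficiently large ball with small neighborhoods of the anchors removed, the minimax dynamic regret of these trackers is $\Theta(T^{1/3}V^{2/3}+T\sigma^2)$. Here $T$ is the horizon, the path-length budget $V$ lies between a constant and $T$, and $\sigma\le1$ is a worst-case noise bound. This answers a question of Pun and So in the negative. Lastly, for their three-anchor layout, we show that OGD with a small constant step size loses arbitrarily slow targets that pass an anchor along a suitable straight line.**

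## I. Introduction

A moving target can be tracked from range measurements by taking one gradient step on the current least-squares loss at each time. Pun and So [1] proved that this method has dynamic regret $O(1+V+T\sigma)$ despite the non-convexity of the loss, and they later obtained a similar bound on the cumulative tracking error [2]. Both analyses keep the iterate in a region of local strong convexity. They therefore limit the target's speed, and they require its distance from the anchors, which we call its *clearance*, to be at least a constant multiple of that speed. The analysis of the online Newton method in [3] also limits the speed. Pun and So [1, Section IV] ask whether a similar regret bound holds without their assumptions on the path variations and the noise.

Related work on the static problem has produced sufficient conditions for good behavior. Fidan, Dasgupta and Anderson [4] give regions of target positions for which gradient descent on a squared-range loss converges globally. Pun and So [5] give a condition for global strong convexity of the TOA loss and bound the number of its critical points. Spurious minima and their removal by adding dimensions are studied in [6], [7]. These works do not determine whether a slow target can lead a correctly initialized tracker to a spurious critical point.

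In this work, we prove lower bounds for all *gradient trackers*, by which we mean deterministic methods that use the measurements only through one gradient per step. The class contains OGD, its momentum variants, and the usual extended Kalman filter. The bounds do not cover methods that use function values, Hessians or randomization, or that solve the range equations directly.

Our main contribution is an exact threshold for removing the clearance assumption. Call a tracker *consistent* on a region if its worst-case noiseless error there tends to zero with the target's speed. For $n\ge2$, we prove that the least number of anchors for which some gradient tracker is consistent on a compact neighborhood of the anchors is $2n+1$. Thus five anchors are needed in the plane and seven in space. With fewer, a curve of spurious critical points always meets the true solutions at an anchor. A target can switch from one branch to the other there without changing any observed gradient.

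We then determine the cost of removing the speed limit. On compact anchor-free regions that contain a suitable pair of points, which exists for every layout, the minimax regret of gradient trackers under bounded noise is $\Theta(T^{1/3}V^{2/3}+T\sigma^2)$, for $V$ between a constant and $T$. Hence the linear dependence on $V$ known for strongly convex losses [8] cannot be attained, even with exact measurements. We also give an example in which OGD fails on a straight line, and in which the failure survives small perturbations and noise.

Section II sets up the problem. Section III describes the geometry of the static loss, with proofs in the Appendix. Section IV proves the tracking bounds, and Section V gives examples. Norms are Euclidean, $e_1,\dots,e_n$ is the standard basis, and $B(x,r)$ is a closed ball.

## II. Problem Formulation and Preliminaries

Let $n\ge2$, and let $A=\{a_1,\dots,a_m\}\subset\mathbb R^n$ consist of distinct anchors that do not lie in a hyperplane. Put $d_i(x)=\|x-a_i\|$ and $u_i(x)=(x-a_i)/d_i(x)$, with $u_i(a_i)=0$. At time $t$, the target is at $y_t$ and the loss is
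$$f_t(x)=\sum_{i=1}^m\big(d_i(x)-d_i(y_t)-w_i^t\big)^2,\qquad \|w^t\|\le\sigma .$$
The analysis in [1] likewise uses only a bound on $\|w^t\|$. Write $v_t=\|y_{t+1}-y_t\|$. The *speed* of the trajectory is $\sup_t v_t$, and its *path length* is $\sum_t v_t$. We have
$$\tfrac12\nabla f_t(x)=g(x,y_t)-\sum_iw_i^tu_i(x),\qquad g(x,y):=\sum_i\big(d_i(x)-d_i(y)\big)u_i(x),\tag{1}$$
and we take (1) as the definition of the gradient at an anchor. Note that $g(x,x)=0$ and $\|g(x,y)-g(x,z)\|\le m\|y-z\|$.

A *gradient tracker* starts at $x_0=y_0$ and computes $x_{t+1}\in\mathbb R^n$ deterministically from $x_0,\nabla f_0(x_0),\dots,\nabla f_t(x_t)$. It may know the anchors and the region, and its memory and computation are unrestricted. OGD is the rule $x_{t+1}=x_t-\eta\nabla f_t(x_t)$. The extended Kalman filter with a fixed isotropic measurement covariance is also a gradient tracker, with $x_t$ its predicted position. Indeed, in information form, its correction is $\nabla f_t(x_t)$ multiplied by a matrix that depends only on the estimates so far.

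A tracker is *consistent on $S$* if, for every $\epsilon>0$, there is $v>0$ such that $\sup_t\|x_t-y_t\|\le\epsilon$ for every noiseless trajectory in $S$ of speed at most $v$. The tracker is fixed before $\epsilon$ and $v$. The dynamic regret is
$$\mathrm{regret}(T)=\sum_{t=1}^T\big(f_t(x_t)-\min f_t\big).$$

For every compact set $K$, there is $\kappa>0$ such that
$$\kappa\|x-y\|^2\le\sum_i\big(d_i(x)-d_i(y)\big)^2\le m\|x-y\|^2\qquad(x\in\mathbb R^n,\ y\in K).\tag{2}$$
For $x$ outside a large ball, the lower bound holds because $|d_1(x)-d_1(y)|\ge\|x-y\|/2$. Inside that ball, it follows from $(d_i^2-d_1^2)(x)-(d_i^2-d_1^2)(y)=-2(a_i-a_1)^T(x-y)$, since the vectors $a_i-a_1$ span $\mathbb R^n$. As $0\le\min f_t\le\sigma^2$, we obtain, for $y_t\in K$,
$$\tfrac\kappa2\|x_t-y_t\|^2-2\sigma^2\le f_t(x_t)-\min f_t\le2m\|x_t-y_t\|^2+2\sigma^2.\tag{3}$$

## III. Spurious Critical Points of TOA-Based Static Localization

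The loss near $a_i$ is governed by the directions to the other anchors. Define
$$H_i=\sum_{j\ne i}u_j(a_i)u_j(a_i)^T\succ0,\qquad \gamma=\min_i\lambda_{\min}(H_i).$$
When $\gamma>1$, the other anchors outweigh the singular term of the loss at each anchor.

*Proposition 1:* Suppose that $\gamma>1$ and $K$ is compact. There are $\mu,\rho>0$ such that $g(x,y)^T(x-y)\ge\mu\|x-y\|^2$ whenever $y\in K$ and $\|x-y\|\le\rho$.

*Proposition 2:* For every $m\ge2n+1$, some layout of $m$ anchors has $\gamma>1$.

The matrices $H_i$ are the diagonal blocks of the stiffness matrix of the complete framework on $A$. Lew, Nevo, Peled and Raz [9] bound a different eigenvalue of that matrix, and they use the cross-polytope for their lower bound. The layout in Proposition 2 is a flattened cross-polytope with extra anchors near its center.

To describe the obstruction, call $(\xi,\psi)$ a *ghost pair* if
$$\xi,\psi\notin A,\qquad \xi\ne\psi,\qquad g(\xi,\psi)=0,\qquad \det D_yg(\xi,\psi)\ne0 .$$
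Thus $\xi$ is a spurious critical point for a target at $\psi$, and small moves of that target can produce any small gradient at $\xi$. Our first main result shows that ghost pairs emanate from an anchor in every layout with at most $2n$ anchors.

*Theorem 1:* Suppose that $\gamma<1$ or $m\le2n$. Then there are an anchor $a$ and a continuous arc $(\xi(s),\psi(s))$, $s\in[0,1]$, that starts at $(a,a)$ and consists of ghost pairs for $s>0$. If $\gamma<1$, the arc can be chosen so that $\|\xi(s)-a\|$ and $\|\psi(s)-a\|$ lie in $[c_1s,c_2s]$ for some constants $c_1,c_2>0$.

A trace argument gives $\gamma<1$ when $m<2n$. The delicate case is $m=2n$ and $\gamma=1$, as for a square, where the arc is detected only by a higher-order expansion.

Additional anchors never eliminate ghost pairs altogether. However, several gradients for the same target are enough to expose them.

*Proposition 3:* Every layout has a ghost pair.

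*Proposition 4:* Let $K$ be compact and disjoint from $A$.

(i) There are points $p_1,\dots,p_k$ and a constant $C_0$ such that $\|y-z\|\le C_0\max_l\|g(p_l,y)-g(p_l,z)\|$ for all $y,z\in K$.

(ii) There are $\beta,\delta_0>0$ with the following property. If $y,z\in K$, $0<\delta\le\delta_0$, and $\|g(x,y)-g(x,z)\|\le2\beta\delta$ for every $x\in\{z,z+\delta e_1,\dots,z+\delta e_n\}$, then $\|y-z\|\le\delta$.

## IV. Dynamic Regret of Gradient Trackers for TOA-Based Tracking

We begin with the behavior of OGD away from the anchors, following the contraction argument of [1], [8]. Fix a compact set $K$ and $\eta\in(0,1/m)$. On $K\setminus A$, the matrix $J(y)=\sum_iu_i(y)u_i(y)^T\preceq mI$ is uniformly positive definite, because each $H_i\succ0$. If $y\in K$ has clearance at least $\zeta$ and $\|x-y\|\le\zeta/2$, then
$$g(x,y)=J(y)(x-y)+O(\|x-y\|^2/\zeta).$$
Hence there are $q<1$, independent of $\zeta$, and $\rho$ proportional to $\zeta$, such that
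$$\|x_{t+1}-y_{t+1}\|\le q\|x_t-y_t\|+v_t+2\eta\sqrt m\,\sigma\qquad\text{whenever }\|x_t-y_t\|\le\rho.\tag{4}$$
In particular, OGD is consistent on every compact subset of $K\setminus A$. Without noise, it keeps track of any target whose clearance is a sufficiently large multiple of its speed.

Our lower bounds use the classical resisting-oracle principle [10]: we replace one trajectory by another that produces the same gradients. Ghost pairs make this possible.

*Lemma 1:* Let $Z$ be a compact set of ghost pairs. There are $\epsilon_0,L>0$ such that, for each $(\xi,\psi)\in Z$ and $x\in B(\xi,\epsilon_0)$, some point $\Psi(x)$ satisfies
$$g(x,\Psi(x))=g(x,\xi),\qquad\|\Psi(x)-\psi\|\le L\|x-\xi\|.$$

*Proof:* On a neighborhood of $Z$, the second derivatives of $g$ and the inverse of $D_yg$ are uniformly bounded. So, for $x$ near $\xi$, the map $y\mapsto g(x,y)$ has a uniformly Lipschitz local inverse on a ball of fixed radius about $g(x,\psi)$. Both $g(x,\psi)$ and $g(x,\xi)$ vanish at $x=\xi$, so their difference is $O(\|x-\xi\|)$. Apply the local inverse to $g(x,\xi)$. ∎

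We can now prove our second main result.

*Theorem 2:* Let $K$ be a compact set with $A$ in its interior.

(a) Suppose that $\gamma>1$. For every sufficiently small $\eta>0$, there are $c,C>0$ such that the following holds. On every trajectory in $K$ of speed $v$ with $v+\sigma\le c$, OGD satisfies
$$\sup_t\|x_t-y_t\|\le C(v+\sigma),\qquad \mathrm{regret}(T)\le C\Big(\sum_{t<T}v_t^2+T\sigma^2\Big).$$

(b) Suppose that $\gamma<1$ or $m\le2n$. There is $c>0$, depending only on $A$ and $K$, with the following property. Take any gradient tracker that is consistent on every compact subset of $K\setminus A$, and any $v\in(0,c)$. Then some noiseless trajectory in $K$, with positive clearance and speed at most $v$, satisfies
$$\|x_t-y_t\|\ge c\quad\text{for all sufficiently large }t .$$
Its regret therefore grows linearly. If $\gamma<1$, its clearance can be made at least $cv$. For OGD with $\eta\in(0,1/m)$, its total path length can be made finite.

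Consequently, if $m\le2n$, no gradient tracker is consistent on $K\setminus A$. For every $m\ge2n+1$, there is a layout for which OGD is consistent on any given compact set.

*Proof:* (a) Take $\mu,\rho$ from Proposition 1 and let $\eta\le\mu/(2m^2)$. If $y\in K$ and $\|x-y\|\le\rho$, then
$$\|x-y-2\eta g(x,y)\|^2\le(1-4\eta\mu+4\eta^2m^2)\|x-y\|^2\le(1-2\eta\mu)\|x-y\|^2.$$
Thus (4) holds on all of $K$ with $q=(1-2\eta\mu)^{1/2}$. If $v+2\eta\sqrt m\,\sigma\le(1-q)\rho$, induction bounds every error by $(v+2\eta\sqrt m\,\sigma)/(1-q)\le\rho$. Taking $\ell_2$-norms over time in (4) gives
$$\sum_{t\le T}\|x_t-y_t\|^2\le(1-q)^{-2}\sum_{t<T}\big(v_t+2\eta\sqrt m\,\sigma\big)^2 .$$
Now apply (3).

(b) Take the arc from Theorem 1. After shortening and rescaling it, both of its components lie in the interior of $K$. Choose $s_*\in(0,1]$ with $\|\xi(s_*)-\psi(s_*)\|\le v/2$. Apply Lemma 1 to the part of the arc with $s\in[s_*,1]$, and call the resulting maps $\Psi_s$.

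Fix a small $\epsilon\in(0,\epsilon_0]$. Let $s_t$ decrease from $1$ to $s_*$, reach $s_*$ at a time $t_*$, increase back to $1$, and then remain at $1$. Run the tracker on the noiseless *decoy* trajectory $\xi(s_t)$, and let $x_t$ be its outputs. The decoy lies in the compact anchor-free set $\xi([s_*,1])$. So, by taking the increments of $s_t$ small enough, we ensure that $\xi(s_t)$ and $\psi(s_t)$ have speed at most $\epsilon$, and that $\|x_t-\xi(s_t)\|\le\epsilon$ for all $t$.

Define the actual trajectory by
$$y_t=\begin{cases}\xi(s_t),&t\le t_*,\\ \Psi_{s_t}(x_t),&t>t_*.\end{cases}$$
Then $g(x_t,y_t)=g(x_t,\xi(s_t))$ for all $t$. By induction, the tracker has the same outputs on both trajectories.

For $t>t_*$, we have $\|y_t-\psi(s_t)\|\le L\epsilon$. Hence every step of $y_t$ has length at most $v/2+(2L+1)\epsilon$. For small $\epsilon$, the trajectory has speed at most $v$, lies in $K$, and has positive clearance. Once $s_t$ has returned to $1$,
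$$\|x_t-y_t\|\ge\|\xi(1)-\psi(1)\|-(L+1)\epsilon\ge\tfrac12\|\xi(1)-\psi(1)\| .$$
This bound depends on neither $v$ nor the tracker, and (3) gives linear regret.

If $\gamma<1$, we may take $s_*=v/(4c_2)$, which makes the clearance at least a constant multiple of $v$. For OGD and small $\epsilon$, (4) shows that $x_t\to\xi(1)$ geometrically. Lemma 1 then gives $y_t\to\psi(1)$ geometrically, so the path length is finite.

The final assertions follow from (a), (b) and Proposition 2. ∎

When $\gamma<1$, Theorem 2(b) and (4) together show that a clearance proportional to the speed, as assumed in [1], has the right order.

We now keep the clearance and remove the speed limit. For OGD, one jump from $\xi$ to $\psi$ along a ghost pair already freezes the iterate and causes linear regret. Other gradient trackers can do better, and our third main result determines by how much.

Let $R^*(T,V,\sigma)$ be the infimum, over gradient trackers that may know $T,V,\sigma$, of the worst-case regret. The worst case is over trajectories $y_0,\dots,y_T$ in $K$ of path length at most $V$, and over noise with $\|w^t\|\le\sigma$.

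*Theorem 3:* Let $K$ be compact and disjoint from $A$, and suppose that its interior contains both points of a ghost pair. There are $c,C,V_0>0$, depending only on $A$ and $K$, such that for $V_0\le V\le T$ and $0\le\sigma\le1$,
$$c\,\big(T^{1/3}V^{2/3}+T\sigma^2\big)\le R^*(T,V,\sigma)\le C\,\big(T^{1/3}V^{2/3}+T\sigma^2\big).$$

By Proposition 3, for every layout the hypothesis holds for any sufficiently large ball from which sufficiently small open balls about the anchors have been removed.

*Proof:* Put $R=T^{1/3}V^{2/3}$. Then $V\le R\le T$ and $R^2/T=V^2/R$.

*Lower bound.* Let $(\xi,\psi)$ be the ghost pair, $D=\|\xi-\psi\|$, and $V_0=\max\{1,4D\}$. With the constants of Lemma 1, choose $\epsilon\in(0,\epsilon_0]$ so that $(L+1)\epsilon\le D/2$ and $B(\psi,L\epsilon)\subset K$.

Run the tracker on a noiseless target resting at $\xi$, and put $\varepsilon_t=\|x_t-\xi\|$. Let $\alpha>0$ be a small constant. If $\sum_{t=1}^T\varepsilon_t^2\ge\alpha R$, then (3) gives regret $\Omega(R)$.

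Otherwise, note that $\{1,\dots,T\}$ contains at least $T/(2R)$ disjoint intervals of length $\lfloor R\rfloor\ge R/2$. By averaging and the Cauchy–Schwarz inequality, one of them, $W$, satisfies
$$\sum_{t\in W}\varepsilon_t^2\le2\alpha V^2/R,\qquad\sum_{t\in W}\varepsilon_t\le\sqrt{2\alpha}\,V .$$
Call $t\in W$ *good* if $\varepsilon_t\le\epsilon$. For $\alpha\le\epsilon^2/8$, there are at least $R/4$ good times. Set $y_t=\Psi(x_t)$ at good times and $y_t=\xi$ at all other times. The gradients, and hence the outputs, are unchanged.

Compare $y_t$ with the trajectory that equals $\psi$ on $W$ and $\xi$ elsewhere. They agree outside $W$ and differ by at most $(L+D/\epsilon)\varepsilon_t$ on $W$. The path length of $y_t$ is therefore at most
$$2D+2(L+D/\epsilon)\sqrt{2\alpha}\,V\le V$$
for small $\alpha$. The error at each good time is at least $D/2$, so the regret is again $\Omega(R)$.

For the noise term, keep the target at $\xi$. Let $z_t$ be whichever of $\xi\pm\sigma e_1/\sqrt m$ is farther from $x_t$, and set $w_i^t=d_i(z_t)-d_i(\xi)$. Then $\|w^t\|\le\sigma$ and $\min f_t=0$. By (2) on $B(\xi,1)$, we have $f_t(x_t)=\Omega(\sigma^2)$. The larger of the two lower bounds gives the claim.

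*Upper bound.* With the constants of Proposition 4, set
$$M=\max\{1,\,(2m+4C_0m^2)/\beta\},\qquad\delta=\max\{\delta_0(V/T)^{1/3},\,M\sigma\}.$$
If $\delta>\delta_0$, the constant estimate $y_0$ has regret $O(T)=O(T\sigma^2)$. So assume that $\delta\le\delta_0$.

The tracker stores a point $z\in K$, initially $y_0$, and performs tests repeatedly.

- A *test* outputs $z,z+\delta e_1,\dots,z+\delta e_n$ in successive rounds. It passes if every observation $\frac12\nabla f_t(x_t)$ is within $\beta\delta$ of $g(x_t,z)$.
- A failed test is followed by a *reset*. The tracker outputs $p_1,\dots,p_k$. It then chooses a new $z\in K$ minimizing the largest discrepancy between $g(p_l,z)$ and the corresponding observation.

Suppose that the target travels at most $\delta/M$ during some interval, and let $y$ be one of its positions in that interval. By (1), every observation in the interval is within $2m\delta/M$ of $g(x_t,y)$. This has two consequences.

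First, let such an interval run from the start of the latest reset, or from time $0$ if there has been none, to the end of a test. Proposition 4(i) gives $\|z-y\|\le4C_0m\delta/M$; before the first reset, take $y=y_0=z$. All discrepancies in the test are then at most $(2m+4C_0m^2)\delta/M\le\beta\delta$, so it passes. The intervals ending in different failures are disjoint, so there are at most $MV/\delta$ failures.

Second, let such an interval be a passed test. Then $\|g(x,y)-g(x,z)\|\le2\beta\delta$ at all test points. Proposition 4(ii) gives $\|y-z\|\le\delta$, so by (3) each round of the test costs $O(\delta^2)$.

The target travels more than $\delta/M$ in at most $MV/\delta$ tests. These tests, the failed tests, the resets, and a final incomplete test cost $O(1)$ each. The total is $O(T\delta^2+V/\delta+1)=O(R+T\sigma^2)$. ∎

For $\sigma=0$ and $V=V_0$, Theorem 3 gives regret of order $T^{1/3}$. Thus, without a speed limit, no gradient tracker satisfies the bound $O(1+V+T\sigma)$ of [1] on such a region.

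## V. Examples

The trajectory in Theorem 2(b) is tailored to the tracker. For many layouts, OGD also fails on a straight line: the target passes an anchor, and the estimate bounces back. In the next statement, time starts at $-N$ and $\bar t=\min\{t,N\}$.

*Theorem 4:* Suppose that $H_1\omega=h\omega$ for a unit vector $\omega$ and some $h<1$, and that $H_1\succ\frac{2h}{1-h}I$ on $\omega^\perp$. Fix $\eta\in(0,1/(2m)]$. There are $\epsilon,r>0$ such that the following holds for every sufficiently large integer $N$ and $v=r/N$. If
$$\|y_t-(a_1-v\bar t\omega)\|\le\epsilon v,\qquad\|w^t\|\le\epsilon v\qquad(t\ge-N),$$
then OGD started at $x_{-N}=y_{-N}$ satisfies $\|x_t-y_t\|\ge r/2$ for all $t\ge N$.

*Proof:* Take $a_1=0$, and define
$$g_0(x,y)=(\|x\|-\|y\|)u_1(x)+H_1(x-y),\qquad F(x,y)=x-2\eta g_0(x,y).$$
Near the origin, $\|g-g_0\|=O((\|x\|+\|y\|)^2)$. The map $F$ is positively homogeneous of degree one and globally Lipschitz in $y$.

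*Reference orbit.* Put $k=(1-h)/(1+h)$ and $b=2\eta(1+h)\in(0,1)$. Let $p_t=|t|$ for $t\le0$ and $p_t=k\bar t$ for $t>0$. Define $s_{-N}=N$ and $s_{t+1}=(1-b)s_t+bp_t$. Then $s_t\ge1$ for $t\le0$, and $s_t\ge\min\{1-b,k\}>0$ afterwards. Substitution gives $s_{t+1}\omega=F(s_t\omega,-\bar t\omega)$. Since $|p_{t+1}-p_t|\le1$, we also have $|s_t-p_t|\le1/b$.

*Contraction.* The Jacobian
$$D_xg_0=I+H_1-\frac{\|y\|}{\|x\|}\big(I-u_1(x)u_1(x)^T\big)\preceq mI$$
is homogeneous of degree zero. At $(\omega,\omega)$, it equals $H_1+\omega\omega^T$. At $(k\omega,-\omega)$, it equals $H_1+\omega\omega^T-\frac{2h}{1-h}(I-\omega\omega^T)$. Both matrices are positive definite.

Let $\ell_t=1+|\bar t|$. By continuity and the bounds on $s_t$, there are $c\in(0,1/8)$, $q\in(0,1)$, $L\ge1$ and $N_0$, all independent of $N$, with the following property. On $B(s_t\omega,c\ell_t)$, the map $F(\cdot,-\bar t\omega)$ is $L_t$-Lipschitz, where $L_t=q$ if $|\bar t|\ge N_0$ and $L_t=L$ otherwise. For $N\ge N_0$, a product of $j$ consecutive factors $L_t$ is at most $(L/q)^{2N_0}q^j$.

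*Perturbation.* Put $\Delta_t=x_t/v-s_t\omega$, so that $\|\Delta_{-N}\|\le\epsilon$. Note that $v\ell_t\le2r$. For small $r$, and as long as $\|\Delta_t\|\le c\ell_t$,
$$\|\Delta_{t+1}\|\le L_t\|\Delta_t\|+C(\epsilon+v\ell_t^2)\le L_t\|\Delta_t\|+C(\epsilon+2r)\ell_t .$$
Unrolling this and using $\ell_j\le(1+t-j)\ell_t$ for $j\le t$ gives $\|\Delta_t\|\le C'(\epsilon+r)\ell_t$, where $C'$ is independent of $N$, $\epsilon$ and $r$. Choose $\epsilon\le1/8$ and $r$ so that $C'(\epsilon+r)\le c$. By induction, the bound then holds for all $t$. For $t\ge N$, since $s_t>0$,
$$\|x_t-y_t\|\ge v\big(N-c(1+N)-\epsilon\big)\ge r/2 .\qquad∎$$

*Example 1.* For three anchors in the plane with angle $\alpha$ at $a_1$, the eigenvalues of $H_1$ are $1\pm\cos\alpha$. Theorem 4 applies when $|\cos\alpha|>(\sqrt{17}-3)/2$, and hence to every triangle with an angle of at most $55.8^\circ$. This includes the layout $(\frac12,\frac12),(0,\frac12),(\frac12,0)$ of [1], [2], with the step size $0.1$ used in [2]. The target may follow a line that misses the anchor by $\epsilon v$. It travels a distance $2r$ at an arbitrarily small speed and then stops, yet the regret grows linearly.

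*Example 2.* At a vertex of a regular $m$-gon, $H_i=\frac m2I-\tau\tau^T$, where $\tau$ is the unit tangent to the circumcircle. Hence $\gamma=m/2-1$. By Theorem 2, no gradient tracker is consistent on a neighborhood of the vertices of a square, whereas OGD is consistent on any compact neighborhood of the vertices of a regular pentagon.

## VI. Conclusion and Future Work

For deterministic gradient trackers, the clearance assumption of [1] can be removed for suitable layouts of $2n+1$ anchors, and for no layout with fewer. The speed limit cannot be removed for any layout: on the regions of Theorem 3, the minimax regret without it is $\Theta(T^{1/3}V^{2/3}+T\sigma^2)$.

Theorem 2 classifies all layouts except those with $\gamma=1$ and $m>2n$, which we leave open. It also remains to determine how much randomization helps, and whether fewer anchors suffice for a tracker that is told the target's speed in advance.

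## Appendix

*Proof of Proposition 1:* Fix $p\in K$, and let $x,y\to p$. If $a_j\ne p$, the $j$th term of $g(x,y)^T(x-y)$ is $(u_j(p)^T(x-y))^2+o(\|x-y\|^2)$. If $a_i=p$, the $i$th term is at least $-\|x-y\|^2$. The resulting quadratic form is $J(p)\succ0$ when $p\notin A$, and $H_i-I\succ0$ when $p=a_i$. So the inequality holds near each $(p,p)$ with some positive constant. Compactness gives uniform $\mu$ and $\rho$. ∎

*Proof of Proposition 2:* Let $\mathbf 1$ be the all-one vector. Take the $2n$ anchors $\pm(e_k-\epsilon\mathbf 1)$ and $m-2n$ extra anchors $\beta_j\mathbf 1$. First fix distinct small $\beta_j>0$, and then let $\epsilon>0$ be sufficiently small. At an extra anchor, the first $2n$ anchors contribute a matrix close to $2I$, so $H_i\succ I$.

By symmetry, it remains to consider the matrix $H$ at either of $\pm(e_1-\epsilon\mathbf 1)$. It commutes with all permutations of coordinates $2,\dots,n$. It therefore preserves their fixed space $U=\mathrm{span}\{e_1,\mathbf 1\}$, and hence also $U^\perp$.

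For a unit vector $q\in U^\perp$, only the anchors $\pm(e_l-\epsilon\mathbf 1)$ with $l\ge2$ contribute to $q^THq$. They give
$$q^THq=\frac12+\frac1{2-8\epsilon+4n\epsilon^2}>1 .$$
At $\epsilon=0$, we have $H\succeq I+(n-1)e_1e_1^T+uu^T$, where $u$ is the direction to an extra anchor. Since $e_1$ and $u$ span $U$, we get $H\succ I$ on $U$, and this persists for small $\epsilon$. ∎

The proof of Theorem 1 uses three lemmas. Similarities preserve both $\gamma$ and ghost pairs, so we may normalize the layout freely.

*Lemma 2:* Suppose that $m\le2n$ and $\gamma\ge1$. Then $m=2n$. Moreover, after a similarity and relabeling, $a_1=0$, all anchors lie on the sphere of radius one about a unit vector $\nu$, and $H_1=I+(n-1)\nu\nu^T$.

*Proof:* Scale the smallest ball containing $A$ to have radius one. Its center $o$ is a convex combination of anchors on its boundary. One of these, say $a_1$, therefore satisfies $(o-a_1)^T\sum_j(a_j-o)\ge0$. Translate $a_1$ to the origin and call the center $\nu$. Then $\sum_j\nu^Ta_j\ge m$.

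For $j\ge2$, write $a_j=\ell_jb_j$ with $\ell_j=\|a_j\|$, and put $c_j=\nu^Tb_j$. The condition $\|a_j-\nu\|\le1$ reads $\ell_j\le2c_j$. Hence
$$\nu^TH_1\nu=\sum_jc_j^2\ge\tfrac12\sum_jc_j\ell_j\ge m/2 .$$
Since $\operatorname{tr}H_1=m-1$ and $H_1\succeq I$,
$$n-1\le\operatorname{tr}H_1-\nu^TH_1\nu\le m/2-1\le n-1 .$$
Equality holds throughout, so $m=2n$, $\nu^TH_1\nu=n$, and $\ell_j=2c_j$ for all $j$. The positive semidefinite matrix $H_1-I$ has zero trace on $\nu^\perp$, so it annihilates $\nu^\perp$. ∎

In the next two lemmas, $a_1=0$, $H=H_1$, and
$$G(x,y)=\sum_{j\ge2}\big(d_j(y)-d_j(x)\big)u_j(x).$$
Thus $g(x,y)=(\|x\|-\|y\|)u_1(x)-G(x,y)$. The map $G$ is smooth near $(0,0)$, with $D_yG(0,0)=H=-D_xG(0,0)$.

*Lemma 3:* In the situation of Lemma 2, there are arbitrarily small $y$ with $\|G(0,y)\|<\|y\|$.

*Proof:* Keep the notation of Lemma 2, so that $\ell_j=2c_j$. Put $\alpha_j=b_j^Ty$ and $\beta_j=\|y\|^2-\alpha_j^2$. Expanding $d_j(y)=((\ell_j-\alpha_j)^2+\beta_j)^{1/2}$ gives
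$$G(0,y)=\sum_j(\ell_j-d_j(y))b_j=Hy-\sum_j\Big(\frac{\beta_j}{4c_j}+\frac{\alpha_j\beta_j}{8c_j^2}\Big)b_j+O(\|y\|^4).$$
For $q\in\nu^\perp$, define
$$p_j=b_j^Tq,\qquad Q(q)=\sum_j\frac{\|q\|^2-p_j^2}{4c_j}\,b_j .$$
The form of $H$ gives $\sum_jp_j^2=\|q\|^2$ and $\sum_jp_jc_j=0$.

Take $\|q\|=1$, $\lambda=(n-1)/(2n)$, and $y=sq+\lambda s^2\nu$. Then $\beta_j=s^2(1-p_j^2)-2\lambda s^3p_jc_j+O(s^4)$, so
$$G(0,y)=sq+s^2\big(n\lambda\nu-Q(q)\big)+s^3E+O(s^4),$$
where the vector $E$ satisfies
$$q^TE=\frac\lambda2-\sum_j\frac{p_j^2(1-p_j^2)}{8c_j^2}\le\frac\lambda2-\frac18 .$$
The inequality uses $1-p_j^2\ge c_j^2$. Since $\|y\|^2=s^2+\lambda^2s^4$, we obtain
$$\|G(0,y)\|^2-\|y\|^2\le-2s^3\,q^TQ(q)+s^4\Big(\|n\lambda\nu-Q(q)\|^2-\big(\lambda-\tfrac12\big)^2\Big)+O(|s|^5).\tag{5}$$
If $\phi(q):=q^TQ(q)$ is nonzero for some unit $q\in\nu^\perp$, then (5) is negative for small $s$ of the appropriate sign.

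Suppose instead that $\phi\equiv0$ on $\nu^\perp$. Let $P$ be the orthogonal projection onto $\nu^\perp$. We claim that $PQ(q)=0$. For $n=2$, this is immediate, because $\nu^\perp$ is a line. For $n\ge3$, put $z=\sum_jb_j/(4c_j)$, so that
$$\phi(q)=\|q\|^2z^Tq-\sum_j\frac{p_j^3}{4c_j}.$$
Taking the Laplacian on the $(n-1)$-dimensional space $\nu^\perp$ gives
$$0=(2n+2)z^Tq-6\sum_j\frac{p_j(1-c_j^2)}{4c_j}=(2n-4)z^Tq .$$
Thus $Pz=0$. The gradient of $\phi$ on $\nu^\perp$ is then $3PQ(q)$, which proves the claim.

Finally, for a unit vector $q\in\nu^\perp$, we have $\nu^TQ(q)=\frac14\sum_j(1-p_j^2)=(n-1)/2=n\lambda$. Hence $Q(q)=n\lambda\nu$, and the right-hand side of (5) equals $-s^4/(4n^2)+O(|s|^5)$. ∎

*Lemma 4:* If there are arbitrarily small $y$ with $\|G(0,y)\|<\|y\|$, then ghost pairs accumulate at $(0,0)$. If $\lambda_{\min}(H)<1$, there is an arc at $a=0$ with all the properties stated in Theorem 1.

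*Proof:* By the implicit function theorem, the equation $G(x,y)=p$ has a unique smooth local solution
$$y=Y(x,p)=x+H^{-1}p+O(\|x\|^2+\|p\|^2).$$
For a unit vector $\omega$ and $\rho,\tau>0$, set $x=\rho\omega$ and $y=Y(\rho\omega,-\tau\omega)$. Then $g(x,y)=(\rho+\tau-\|y\|)\omega$. This vanishes exactly when
$$\chi(\rho,\tau):=\|Y(\rho\omega,-\tau\omega)\|^2-(\rho+\tau)^2=0 .$$

The function $\Gamma(\theta,\tau,\omega)=\tau^{-2}\chi(\theta\tau,\tau)$ extends smoothly to $\tau=0$, with
$$\Gamma(\theta,0,\omega)=\|H^{-1}\omega\|^2-1-2\theta\,(1+\omega^TH^{-1}\omega).$$
Let $\bar\theta=\lambda_{\min}(H)^{-2}$. There is $\tau_0>0$ such that, for all $\tau\in[0,\tau_0]$ and all $\omega$, we have $\partial_\theta\Gamma<0$ on $[0,\bar\theta]$ and $\Gamma(\bar\theta,\tau,\omega)<0$.

Fix $\omega$. If $\Gamma(0,\tau,\omega)>0$, let $\theta(\tau)$ be the unique root in $(0,\bar\theta)$. Otherwise, let $\theta(\tau)=0$. Then $\rho(\tau)=\tau\theta(\tau)$ is continuous, vanishes at $0$, and is smooth wherever it is positive.

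We claim that $(x,y)$ is a ghost pair whenever $\rho(\tau)>0$ and $\rho'(\tau)>0$. We have $g(x,y)=0$ and $0<\|x\|<\|y\|=O(\tau)$. So, for small $\tau_0$, only the determinant needs checking. Differentiating $\chi(\rho(\tau),\tau)=0$ gives $\partial_\tau\chi=-\rho'\,\partial_\rho\chi>0$. Put $\hat y=y/\|y\|$. Since $D_pY=(D_yG)^{-1}$ and $D_yg=-\omega\hat y^T-D_yG$,
$$\partial_\tau\chi=-2\|y\|\big(1+\hat y^T(D_yG)^{-1}\omega\big),\qquad\det(-D_yg)=\det(D_yG)\big(1+\hat y^T(D_yG)^{-1}\omega\big).$$
The determinant is therefore nonzero, which proves the claim.

Now let $y'$ be small with $\|G(0,y')\|<\|y'\|$. Write $G(0,y')=-\tau_1\omega$, where $\tau_1>0$ by local invertibility. Then $\Gamma(0,\tau_1,\omega)>0$, so $\rho(\tau_1)>0$. Apply the mean value theorem between $\tau_1$ and the last zero of $\rho$ before it. This gives $\tau<\tau_1$ with $\rho(\tau)>0$ and $\rho'(\tau)>0$. The resulting ghost pair has norm $O(\|y'\|)$, which proves the first assertion.

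If $\lambda_{\min}(H)<1$, let $\omega$ be a corresponding eigenvector. Then $\theta(0)>0$, so $\rho$ and $\rho'$ are positive for all small $\tau>0$. The pairs $(x,y)$ form an arc with $\|x\|=\tau\theta(\tau)$ and $\|y\|=\tau(1+\theta(\tau))$. Rescaling $\tau$ gives the required arc. ∎

*Proof of Theorem 1:* If $\gamma<1$, apply the second assertion of Lemma 4 at an anchor attaining $\gamma$. Otherwise $m\le2n$ and $\gamma\ge1$. Lemmas 2–4 then show that $(a_1,a_1)$ lies in the closure of the set of ghost pairs, which is semialgebraic. The curve selection lemma [11, Theorem 2.5.5] states that, if $Z$ is semialgebraic and $p\in\overline Z$, there is a continuous map $\varphi$ on $[0,1]$ with $\varphi(0)=p$ and $\varphi((0,1])\subset Z$. This supplies the arc. ∎

*Proof of Proposition 3:* Translate so that $\sum_ia_i=0$. Let $e$ be a unit eigenvector of $\Sigma=\sum_ia_ia_i^T\succ0$, and let $P=I-ee^T$. For $\epsilon>0$, $\beta\in\mathbb R$ and a unit vector $\omega$, put $x=-e/\epsilon$ and $y=(1/\epsilon+\beta)\omega$. Then
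$$d_i(x)-d_i(y)=a_i^T(e+\omega)-\beta+O(\epsilon),\qquad u_i(x)=-\frac{e+\epsilon a_i}{\|e+\epsilon a_i\|},$$
and both expressions extend smoothly to $\epsilon=0$. So the map $(e^Tg,\ Pg/\epsilon)$ also extends smoothly, with value $(m\beta,\,-P\Sigma(e+\omega))$ at $\epsilon=0$.

This limit vanishes at $(\beta,\omega)=(0,e)$, and its derivative in $(\beta,\omega)$ is invertible there. By the implicit function theorem, a nondegenerate zero persists for small $\epsilon>0$. Since $(\beta,\omega)$ are polar coordinates for $y$, this zero is a ghost pair. ∎

*Proof of Proposition 4:* Put $c_i=d_i(y)-d_i(z)$ and
$$h(x)=g(x,z)-g(x,y)=\sum_ic_iu_i(x).$$

(i) The fields $u_i$ are linearly independent on $\mathbb R^n\setminus A$, because $u_i$ is the only one without a limit at $a_i$. Hence there are finitely many points $p_l$ for which the linear map $c\mapsto(\sum_ic_iu_i(p_l))_l$ is injective on $\mathbb R^m$. Now apply (2).

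(ii) Let $e=y-z$. We have
$$c_i\big(d_i(y)+d_i(z)\big)=\|e\|^2+2e^T(z-a_i),\qquad\operatorname{div}h(z)=(n-1)\sum_i\frac{c_i}{d_i(z)}.$$
Multiply the first identity by $c_i/d_i(z)$, sum over $i$, and use (2). This gives
$$\kappa\|e\|^2\le\sum_ic_i^2\Big(1+\frac{d_i(y)}{d_i(z)}\Big)=\frac{\operatorname{div}h(z)}{n-1}\,\|e\|^2+2e^Th(z).$$
On a fixed neighborhood of $K$, the second derivatives of $h$ are bounded uniformly in $y,z\in K$. Finite differences therefore give $|\operatorname{div}h(z)|\le4n\beta+C\delta$. Choose $\beta\le\kappa/8$ and $\delta_0$ small enough that this is at most $\kappa/2$. Then $\frac\kappa2\|e\|^2\le4\beta\delta\|e\|$, and hence $\|e\|\le\delta$. ∎
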